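# A backward stable implicit rank-structured QR iteration for scalar and matrix polynomials in the Chebyshev basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-structured QR iteration of Casulli and Robol computes the roots of a polynomial $p$ in the Chebyshev basis with a backward error of order $\hat\gamma_j(p)\|p\|\epsilon_m$, where the factor $\hat\gamma_j(p)$ can be as large as $\|p\|$. Serkh and Rokhlin removed this factor for scalar polynomials by passing to an explicit single shift iteration. We remove it for the implicit iteration, with shifts of any number and size, in real or complex arithmetic, with aggressive early deflation and with parallel bulge chasing. We also extend the result to $k\times k$ matrix polynomials $P$ of degree $d\ge2$ without zero rows, with no assumption on the leading coefficient. The method stores the block colleague matrix through a new set of $\mathcal O(dk^2)$ generators. We prove that if a run terminates after $N$ rotations and deflations, then the eigenvalues of the diagonal blocks it returns are those of $P+\delta P$, with
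$$\|\delta P\|\le c\,d^{5/2}k(N+dk^2)\,\epsilon_m\,\|P\|,$$
provided that the factor multiplying $\|P\|$ is at most one. The constant $c$ does not depend on $P$ or on the shifts. Under the customary assumption that $\mathcal O(dk)$ sweeps of bounded degree suffice, the cost is $\mathcal O(d^2k^3)$. We do not prove convergence of the shifted iteration.

## 1. Introduction

The roots of a polynomial $p$ of degree $n$ in the Chebyshev basis are the eigenvalues of its colleague matrix $A=F+uv^*$, where $F$ is Hermitian and $v$ holds the coefficients. Unitary similarities preserve this form. Eidelman, Gemignani and Gohberg [8] used this to perform an implicit QR sweep in $\mathcal O(n)$ operations.

A small backward error on $A$ is not enough for rootfinding. For monic $p$ it only gives $\|\delta p\|=\mathcal O(\|p\|^2\epsilon_m)$ [14], and $\|p\|$ is huge when $p$ approximates a smooth function. Noferini, Robol and Vandebril [15] showed that the optimal order $\|p\|\epsilon_m$ follows if $F$, $u$ and $v$ each receive a small relative perturbation.

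Casulli and Robol [5] equipped the algorithm of [8] with aggressive early deflation and parallel chasing. Their main theorem states that, up to a polynomial in $n$,
$$\|\delta p\|=\mathcal O\big(\hat\gamma_j(p)\,\|p\|\,\epsilon_m\big),\tag{1.1}$$
with $j=1$ for single shifts and $j=2$ for double shifts. The factor $\hat\gamma_j(p)$ measures the largest size reached during the iteration by the entries of $uv^*$ near the diagonal. It is often moderate, but for $p=T_n+MT_{n-1}$ it is at least $|M|/2$. The loss is also seen in practice: for an interpolant of $\sin(1/(x^2+10^{-2}))$, the experiments in [5] give $\hat\gamma_1(p)\approx4\cdot10^8$ and a backward error near $10^{-6}$.

The closest later work is by Serkh and Rokhlin [17]. They obtained a bound without $\hat\gamma_j(p)$ for scalar polynomials, using an explicit single shift QR iteration with a correction of the rank one part. In an explicit iteration the shift is subtracted from the Hermitian part, so the rounding errors on that part scale with the shift, and nonreal shifts require complex arithmetic. Their correction divides by an entry of a vector of the rank one term, and is specific to rank one. Zhang and Rokhlin [19] adapted the method to complex symmetric matrices and left the stability of that variant open.

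For $k\times k$ matrix polynomials of degree $d$ in the Chebyshev basis, the dense QZ algorithm on a scaled pencil is backward stable [13] and costs $\mathcal O(d^3k^3)$. Backward stable QR iterations of cost $\mathcal O(d^2k^3)$ exist for the monomial basis, where the linearization is unitary plus low rank [2, 3]. We know of no counterpart for the Hermitian-plus-rank-$k$ case that is proved stable on the coefficients.

### 1.1. Main contributions

We give a representation of Hermitian-plus-rank-$k$ matrices on which any plane rotation on adjacent indices can be applied with a small structured backward error. Since the rotation is arbitrary, one analysis covers Hessenberg reduction, implicit sweeps of any degree, aggressive early deflation and parallel chasing. Only working precision is used.

The main result is Theorem 3.7. It concerns runs that terminate, with $\epsilon_m$ small as specified there, and it improves on (1.1) and on [17] in two ways.

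1. For scalar polynomials, it gives (1.1) without $\hat\gamma_j(p)$ and leaves the leading coefficient unperturbed. Unlike [17], it applies to the implicit iteration with all the features of [5], and the bound does not involve the shifts. For real data and real double shifts, $\delta p$ is real.
2. It holds for $k\times k$ matrix polynomials, whose leading coefficient may be ill conditioned or singular. The error is small in each row of $P$ relative to that row. A sweep of bounded degree costs $\mathcal O(dk^2)$.

The dependence on the dimensions is explicit, and no higher order terms are discarded. The theorem concerns a new representation, so it is not a sharper bound for the code of [5]. As in [5, 17], convergence of the iteration is not proved. We report no numerical experiments.

Several ingredients come from earlier work. Encoding a low rank part in rotations, updating them by turnovers that preserve a product of parameters to high relative accuracy, and triangularizing the leading coefficient are ideas from [1, 2]. Rotations paired with weights appear in [6]. Removing the border of a pencil by a unitary compression is classical [9]. What is new here is the set of generators in Definition 2.1, together with its update and error analysis.

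### 1.2. Notation

We use MATLAB notation for submatrices, and $\|\cdot\|_2$, $\|\cdot\|_F$ for the spectral and Frobenius norms. For a scalar, vector or matrix polynomial $Y=\sum_jY_jT_j$ we set
$$\|Y\|^2=\int_{-1}^1\|Y(x)\|_F^2\,d\mu=2\|Y_0\|_F^2+\sum_{j\ge1}\|Y_j\|_F^2,\qquad d\mu=\frac{2\,dx}{\pi\sqrt{1-x^2}}.$$
This is within a factor $\sqrt2$ of the Euclidean norm of the coefficients.

In error bounds, $a\lesssim b$ and $a=\mathcal O(b)$ mean $|a|\le cb$, where $c$ depends only on the constant $c_0$ of the deflation test in Section 2.2. In contrast with [5], no powers of the dimension are hidden.

We use the standard floating point model with unit roundoff $\epsilon_m$, without underflow or overflow. A *rotation* is a matrix
$$\begin{bmatrix}a&-\bar b\\ b&\bar a\end{bmatrix},\qquad |a|^2+|b|^2=1,$$
embedded in a coordinate plane. It is stored as a pair obtained by normalizing a nonzero vector in floating point. A stored pair always stands for the *exact* rotation given by its exact normalization. We use two standard facts [11, Chapters 3 and 19].

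- **(R1)** The stored pair, and the first column of the rotation it stands for, agree with the exactly normalized input vector up to entrywise relative errors $\mathcal O(\epsilon_m)$.
- **(R2)** If $m\epsilon_m$ is small, applying $m$ stored rotations to a vector $z$ gives the result of the exact rotations up to an error $\mathcal O(m\epsilon_m)\|z\|_2$. This remains true if an entry that a rotation was built to annihilate is stored as zero.

## 2. Structured QR iteration

Let $P(x)=\sum_{j=0}^dP_jT_j(x)$, with $P_j\in\mathbb C^{k\times k}$ and $d\ge2$, and put $n=dk$. Let $\Gamma$ be the $d\times d$ symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\frac12,\dots,\frac12,\frac1{\sqrt2}$. Define
$$F_0=\Gamma\otimes I_k,\qquad U_0=\tfrac12e_1\otimes I_k,\qquad K_0=[U_0,\ F_0],\qquad J=[0,\ I_n],$$
$$C_0=[P_d,\ V_0^*]=[P_d,\dots,P_1,\sqrt2P_0],\qquad \Phi(x)=[T_d,\dots,T_1,T_0/\sqrt2]^T\otimes I_k .$$
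The three-term recurrence and the orthogonality of the Chebyshev polynomials give
$$(xJ-K_0)\Phi=0,\qquad C_0\Phi=P,\qquad \int\Phi\Phi^*d\mu=I_{k+n}.\tag{2.1}$$
Hence $\|e_l^TP\|=\|e_l^TC_0\|_2$ for each row $l$. Also $K_0=\int xJ\Phi\Phi^*d\mu$, so $\|K_0\|_2\le1$.

To any $K=[U,F]\in\mathbb C^{n\times(k+n)}$ and $C=[D,V^*]\in\mathbb C^{k\times(k+n)}$ we associate the bordered pencil and, when $D$ is invertible, the matrix
$$\mathcal L(x)=\begin{bmatrix}C\\ xJ-K\end{bmatrix}=\begin{bmatrix}D&V^*\\-U&xI-F\end{bmatrix},\qquad A=F-UD^{-1}V^* .\tag{2.2}$$
The coefficient of $x^n$ in $\det\mathcal L(x)$ is $\det D$. For the pair $(K_0,C_0)$, the matrix $A$ is the block colleague matrix of $P$. When $k=1$ it is the matrix used in [5].

We label the coordinates of $\mathbb C^{k+n}$ by $1',\dots,k'$ (the *border*), followed by $1,\dots,n$. For an $n\times n$ matrix $Q$ we write $\widehat Q=I_k\oplus Q$.

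### 2.1. Hermitian-plus-rank-$k$ QR

#### 2.1.1. Structure preservation

The method of [5, 8] stores entries of $A$. These may be large, and their rounding errors must be charged to $F$. We store only quantities that are bounded independently of $P$.

**Definition 2.1.** A set of *generators* consists of:

1. rotations $R_{l,j}$ in the planes $(l',j)$, for $1\le l\le k$ and $1\le j\le n$, with real positive diagonal entry $c_{l,j}$;
2. row vectors $w_i\in\mathbb C^{1\times k}$ and real numbers $f_i$, for $1\le i\le n$;
3. numbers $h_{ij}$, for $i>j$, of which only the nonzero ones are stored;
4. a nonsingular $k\times k$ matrix $L$, which the iteration never reads or changes.

Put $\Omega_j=R_{1,j}\cdots R_{k,j}$, $\Omega_{1:j}=\Omega_1\cdots\Omega_j$ and $\Omega=\Omega_{1:n}$. The generators *represent* the pair $(K,C)$ in which $C=[L,0]\,\Omega^*$ and $K=[U,F]$ is determined by
$$F=F^*,\qquad F_{ii}=f_i,\qquad [U_{i,:},\ F_{i,1:i-1}]\,\Omega_{1:i-1}=[w_i,\ h_{i,1:i-1}].\tag{2.3}$$

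Here and below, a product of rotations is restricted to the coordinates of the vector it multiplies. This makes sense because $\Omega_j$ acts only on the border and on coordinate $j$.

The generators need not satisfy any compatibility condition. By the next lemma, whatever their values, they represent an exactly Hermitian-plus-rank-$k$ matrix, which is exactly Hessenberg if $h_{ij}=0$ for $i>j+1$.

**Lemma 2.2.** *Let $W$ consist of the last $n$ columns of $\Omega$, and put $H=KW$ and $X=JW$. Then $H_{ij}=h_{ij}$ for $i>j$, and $X$ is upper triangular with $X_{jj}=\prod_lc_{l,j}\in(0,1]$. Moreover,*
$$\mathcal L(x)\,\Omega=\begin{bmatrix}L&0\\ *&xX-H\end{bmatrix},\qquad \det D=\det L\prod_{l,j}c_{l,j}\ne0,\qquad A=HX^{-1}.\tag{2.4}$$

*Proof.* The factors $\Omega_i,\dots,\Omega_n$ do not act on the coordinates $1,\dots,i-1$. So (2.3) gives $H_{ij}=h_{ij}$ for $j<i$.

Row $i$ of $J$ is the unit vector of coordinate $i$, which $\Omega_{1:i-1}$ leaves unchanged. Hence $X_{ij}=0$ for $j<i$, and $X_{ii}=(\Omega_i)_{ii}=\prod_lc_{l,i}$.

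The first identity in (2.4) follows from $C\Omega=[L,0]$. Taking determinants and comparing the coefficients of $x^n$ gives the second, since $\det\Omega=1$. Finally, write $W=\begin{bmatrix}Y\\X\end{bmatrix}$. From $CW=0$ we get $Y=-D^{-1}V^*X$, so $H=UY+FX=AX$. ∎

#### 2.1.2. Applying a rotation

Consider three coordinates $0,1,2$, and rotations $R_1$, $R_2$, $G$ in the planes $(0,1)$, $(0,2)$, $(1,2)$. Suppose that $R_1$ and $R_2$ have positive diagonal entries $c_1$ and $c_2$. A *turnover* computes rotations $R_1'$, $R_2'$, $Z$ in the same three planes with
$$M:=G^*R_1R_2=R_1'R_2'Z^*.$$
It proceeds as follows.

1. Form $(m_0,m_1,m_2)^T=Me_0$, where $m_0=c_1c_2$ is computed as a single product.
2. Obtain $R_1'$ by normalizing $(m_0,m_1)$, and $R_2'$ by normalizing $(\|(m_0,m_1)\|_2,\ m_2)$.
3. Form $(t_0,t_1,t_2)^T=R_2'^*R_1'^*Me_1$, and obtain $Z^*$ by normalizing $(t_1,t_2)$.

Lemma 3.3 justifies these formulas, both in exact and in floating point arithmetic.

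**Algorithm 1** (rotation step with $G$ in the plane $(j,j+1)$).

1. $[\tilde w,\ \varphi]\leftarrow[w_{j+1},\ h_{j+1,j}]\,\Omega_j^*$.
2. Update
$$\begin{bmatrix}w_j&h_{j,1:j-1}\\ \tilde w&h_{j+1,1:j-1}\end{bmatrix}\leftarrow G^*\begin{bmatrix}w_j&h_{j,1:j-1}\\ \tilde w&h_{j+1,1:j-1}\end{bmatrix},\qquad \begin{bmatrix}f_j&\bar\varphi\\ \varphi&f_{j+1}\end{bmatrix}\leftarrow G^*\begin{bmatrix}f_j&\bar\varphi\\ \varphi&f_{j+1}\end{bmatrix}G .$$
In the second product keep only $\varphi$ and the real parts of the diagonal. If $G$ was built to annihilate some $h_{j+1,m}$ with $m<j$, store that entry as zero.
3. Set $Z_0=G$. For $l=1,\dots,k$, compute the turnover $Z_{l-1}^*R_{l,j}R_{l,j+1}=R'_{l,j}R'_{l,j+1}Z_l^*$. Set $Z=Z_k$, and let $\Omega_j'$, $\Omega_{j+1}'$ be formed from the new rotations.
4. $[w_{j+1},\ h_{j+1,j}]\leftarrow[\tilde w,\ \varphi]\,\Omega_j'$.
5. $h_{j+2:n,\,j:j+1}\leftarrow h_{j+2:n,\,j:j+1}\,Z$.

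The cost is $\mathcal O(k+\nu)$, where $\nu$ is the number of stored entries $h_{ab}$ in rows and columns $j,j+1$. Primes will denote quantities after the step.

**Lemma 2.3.** *In exact arithmetic, Algorithm 1 gives $K'=G^*K\widehat G$ and $C'=C\widehat G$. Consequently $A'=G^*AG$, $H'=G^*HZ$ and $X'=G^*XZ$.*

*Proof.* Rotations in disjoint planes commute, so
$$\Theta:=\Omega_j\Omega_{j+1}=(R_{1,j}R_{1,j+1})(R_{2,j}R_{2,j+1})\cdots(R_{k,j}R_{k,j+1}).\tag{2.5}$$
Line 3 therefore gives $\Theta'=\widehat G^*\Theta\widehat Z$. All other $\Omega_i$ commute with $\widehat G$ and $\widehat Z$. Hence $\Omega'_{1:i}=\widehat G^*\Omega_{1:i}\widehat Z$ for $i\ge j+1$. Since $[L,0]\widehat Z=[L,0]$, we obtain $C'=C\widehat G$.

We now check (2.3) for $G^*K\widehat G$, row by row. For $i<j$ nothing changes. For $i>j+1$, row $i$ of $G^*K\widehat G\,\Omega'_{1:i-1}$ equals row $i$ of $K\Omega_{1:i-1}\widehat Z$, which is what line 5 produces. For the two remaining rows, (2.3) shows that the first $k+j+1$ columns of $K_{j:j+1,:}\,\Omega_{1:j-1}$ are
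$$E=\begin{bmatrix}w_j&h_{j,1:j-1}&f_j&\bar\varphi\\ \tilde w&h_{j+1,1:j-1}&\varphi&f_{j+1}\end{bmatrix},\qquad[\tilde w,\varphi]=[w_{j+1},h_{j+1,j}]\,\Omega_j^*.\tag{2.6}$$
Line 2 replaces $E$ by $G^*E\widehat G$, and line 4 returns its second row to the form (2.3).

The last assertions follow from (2.2) and $W'=\widehat G^*WZ$. ∎

Diagonal blocks of $H$ and $X$ are cheap to obtain. By (2.6), the blocks with indices $j,j+1$ are the last two columns of
$$\begin{bmatrix}w_j&f_j&\bar\varphi\\ \tilde w&\varphi&f_{j+1}\end{bmatrix}\Theta\qquad\text{and}\qquad[0,\ I_2]\,\Theta,\tag{2.7}$$
respectively. Likewise $H_{jj}$ is the last entry of $[w_j,f_j]\Omega_j$, and a block of order $m$ costs $\mathcal O(m^2k)$ operations. We always compute $X_{jj}$ as the product of the stored $c_{l,j}$.

#### 2.1.3. Initialization

The generators are built in three stages, at a total cost of $\mathcal O(nk^2)$.

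**(a)** If $P_d$ is not lower triangular, make it so by at most $k^2/2$ rotations on the right, and apply them to all the coefficients. Replace any zero diagonal entry of $P_d$ by $\epsilon_m$ times the largest modulus of a coefficient entry in the same row of $P$. The result is again called $P$. This stage does nothing if $P_d$ is lower triangular and nonsingular.

**(b)** Reduce $C_0$ to $[L,0]$. For $j=1,\dots,n$ and $l=1,\dots,k$, let $a\ne0$ and $b$ be the current entries in positions $(l,l')$ and $(l,j)$. Obtain $R_{l,j}$ by normalizing $(1,\overline{b/a})$, and apply it on the right. It maps $[a,b]$ to $[a/c_{l,j},0]$, and these two entries are stored by that formula. Earlier zeros are preserved, so $L$ is lower triangular.

**(c)** Set $f_i=0$, and compute $w_i$ and $h_{ij}$ from (2.3) with $K=K_0$. For $i>k$, the only nonzero entry of $K_0$ to the left of $(F_0)_{ii}$ is in coordinate $i-k$. So each row meets at most $k$ of the factors $\Omega_j$ nontrivially, and $h_{ij}=0$ for $i-j>k$.

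### 2.2. Single shift and multishift iteration

By Lemma 2.3, the numbers $h_{ij}$ evolve as the strictly lower triangular part of $H$ does in the dense QZ algorithm. The rotation $Z$ is the one that keeps $X$ triangular.

*Hessenberg reduction.* This is needed only for $k>1$, and follows the band reduction of Schwarz [16]; see [10] for its use with Hermitian-plus-low-rank matrices. For $m=1,\dots,n-2$ and $i=\min(m+k,n),\dots,m+2$, annihilate $h_{i,m}$ by a rotation in the plane $(i-1,i)$. Line 5 creates one entry outside the band, in position $(i+k,i-1)$. Annihilate it by a rotation in the plane $(i+k-1,i+k)$, and continue until the bulge leaves the matrix.

Each of at most $n(k-1)$ entries needs at most $d$ rotations. The reduction therefore takes fewer than $n^2$ steps, each of cost $\mathcal O(k)$.

*Sweeps.* Let $\rho$ be a shift polynomial of degree $m$. Compute $\rho(A)e_1$ from the leading blocks of $H$ and $X$. Apply the $m$ rotations that reduce it to a multiple of $e_1$, and chase the resulting bulge in the $h_{ij}$ to the bottom. After deflations, do the same on an unreduced diagonal block.

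In exact arithmetic $A=HX^{-1}$ returns to Hessenberg form, so this is Francis' implicit QR step on $A$ [18]. For bounded $m$ it takes $\mathcal O(n)$ rotations and $\mathcal O(nk)$ operations. If $P$ and $\rho$ are real, every quantity is real.

*Deflation.* Fix a constant $c_0$. An entry $h_{ij}$ may be set to zero when
$$|h_{ij}|\le c_0k\epsilon_m .\tag{2.8}$$
In Hessenberg form $h_{j+1,j}=A_{j+1,j}X_{jj}$ with $X_{jj}\le1$. So (2.8) is no more demanding than the same test on $A$. Line 4 delivers $h_{j+1,j}$ with an absolute error of order $k\epsilon_m$, so $c_0$ should not be taken too small.

The storage is $\mathcal O(nk)=\mathcal O(dk^2)$. If $\mathcal O(n)$ sweeps of bounded degree suffice, the total cost is $\mathcal O(n^2k)=\mathcal O(d^2k^3)$.

### 2.3. Aggressive early deflation and parallel chasing

Aggressive early deflation [4], in its version for pencils [12], needs no new operation. Sweeps on a trailing window starting at index $a$ fill the spike $h_{a:n,a-1}$ through line 2. Trailing spike entries that satisfy (2.8) are set to zero. Further rotation steps restore the Hessenberg form.

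The locality used in [5] is retained. Two steps in disjoint planes $(i,i+1)$ and $(j,j+1)$, with $i<j$, share only the entries $h_{j:j+1,\,i:i+1}$. For well separated bulges these are structural zeros. Such steps can run concurrently, with the same result as in a sequential order.

The following definition covers all these variants.

**Definition 2.4.** A *run of length $N$* is the initialization followed by $N$ operations. Each operation is either Algorithm 1, with an arbitrary stored rotation $G$, or a deflation allowed by (2.8).

The run *terminates* if $H$ is then block upper triangular with diagonal blocks of order at most two. It returns the diagonal blocks $(\check H_b,\check X_b)$, computed as described at (2.7). The *computed eigenvalues* are the floating point quotients $\check H_b/\check X_b$ for blocks of order one, and the eigenvalues of the pencils $x\check X_b-\check H_b$ for blocks of order two.

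Blocks of order two serve to keep conjugate pairs in real arithmetic, as in the real Schur form. A run may also continue with complex rotations in order to split them.

## 3. Stability analysis

We first show that a small perturbation of the bordered pencil corresponds to a small perturbation of $P$. We then bound the perturbation caused by a run, and combine the two results.

### 3.1. Polynomial eigenvalues through colleague pencils

First order bounds for scalar polynomials are given in [14, 15]. We need a bound for matrix polynomials that holds for finite perturbations and identifies the leading coefficient. We follow the approach of [7, 13], which perturbs the null basis $\Phi$, and give a complete proof.

**Lemma 3.1.** *The map $\mathcal T\Psi=(xJ-K_0)\Psi$ is a bijection from the $\mathbb C^{k+n}$-valued polynomials of degree at most $d-1$ onto the $\mathbb C^n$-valued polynomials of degree at most $d$. It satisfies*
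$$\|\Psi\|\le4d^{5/2}\|\mathcal T\Psi\| .$$

*Proof.* Both spaces have dimension $kd(d+1)$, so it suffices to prove the inequality. The map is an orthogonal sum of $k$ copies of the map for $k=1$, so we take $k=1$. Write $\Psi=\begin{bmatrix}y\\z\end{bmatrix}$ with $y$ scalar, and put $r=\mathcal T\Psi=(xI-\Gamma)z-\frac12e_1y$.

Let $\theta_i=(2i-1)\pi/(2d)$ and $\xi_i=\cos\theta_i$, for $i=1,\dots,d$, and note that $\sigma_i:=\sin\theta_i\ge1/d$. We have
$$T_d(\xi_i)=0,\qquad|T_{d-1}(\xi_i)|=\sigma_i,\qquad\tfrac12+\sum_{m=1}^dT_m(\xi_i)^2=\tfrac d2 .\tag{3.1}$$
The matrix $\Gamma$ has eigenvalues $\xi_i$, with orthonormal eigenvectors
$$q_i=\sqrt{2/d}\;[T_{d-1}(\xi_i),\dots,T_1(\xi_i),1/\sqrt2]^T .$$
With $z_i=q_i^Tz$, $r_i=q_i^Tr$ and $u_i=\frac12q_i^Te_1$, the equation becomes
$$(x-\xi_i)z_i=u_iy+r_i,\qquad|u_i|=\sigma_i/\sqrt{2d}.\tag{3.2}$$

Evaluating (3.2) at $\xi_i$ gives $y(\xi_i)=-r_i(\xi_i)/u_i$. By (3.1) and the Cauchy–Schwarz inequality, $|r_i(\xi_i)|^2\le\frac d2\|r_i\|^2$. Gauss–Chebyshev quadrature is exact for $|y|^2$, so
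$$\|y\|^2=\frac2d\sum_i|y(\xi_i)|^2\le2d\sum_i\frac{\|r_i\|^2}{\sigma_i^2}\le2d^3\|r\|^2 .$$

To bound $z_i$ we use the identity
$$\frac{T_m(x)-T_m(\xi_i)}{x-\xi_i}=\frac1{\sigma_i}\Big(\sin m\theta_i+2\sum_{j=1}^{m-1}\sin\big((m-j)\theta_i\big)\,T_j(x)\Big).$$
The right-hand side has squared norm at most $4m/\sigma_i^2$. The polynomial $g=u_iy+r_i=\sum_{m=0}^dg_mT_m$ vanishes at $\xi_i$. Hence $z_i$ is the combination of these quotients with coefficients $g_1,\dots,g_d$. By the Cauchy–Schwarz inequality and $2d(d+1)\le3d^2$,
$$\|z_i\|\le\frac{\sqrt3\,d}{\sigma_i}\|g\|\le\sqrt3\,d\Big(\frac{\|y\|}{\sqrt{2d}}+d\|r_i\|\Big).$$
Taking the Euclidean norm over $i$ gives
$$\|z\|\le\sqrt3\,d\big(\|y\|/\sqrt2+d\|r\|\big)\le\sqrt3\,(d^{5/2}+d^2)\|r\|\le3d^{5/2}\|r\| .$$
Since also $\|y\|\le d^{5/2}\|r\|$, the claim follows. ∎

**Theorem 3.2.** *Let $\widetilde K$ satisfy $\kappa:=\|\widetilde K-K_0\|_F\le1/(8d^{5/2})$, let $\widetilde C=[\widetilde D,\widetilde V^*]$ be arbitrary, and let $\widetilde{\mathcal L}$ be their bordered pencil. There is a matrix polynomial $\widetilde P$ of degree at most $d$, with coefficient $\widetilde D$ at $T_d$, such that*
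$$\det\widetilde P(x)=2^{(d-1)k}\det\widetilde{\mathcal L}(x)$$
*and, for every row $l$,*
$$\|e_l^T(\widetilde P-P)\|\le\|e_l^T(\widetilde C-C_0)\|_2+8d^{5/2}\kappa\,\|e_l^T\widetilde C\|_2 .$$
*If $\widetilde K$ and $\widetilde C$ are real, so is $\widetilde P$.*

*Proof.* Put $\delta K=\widetilde K-K_0$ and $\widetilde{\mathcal T}\Psi=(xJ-\widetilde K)\Psi$. By Lemma 3.1, $\|\widetilde{\mathcal T}\Psi\|\ge\|\Psi\|/(8d^{5/2})$. So $\widetilde{\mathcal T}$ is a bijection between the same spaces as $\mathcal T$.

Solve $\widetilde{\mathcal T}\,\delta\Phi=\delta K\,\Phi$ column by column. By (2.1), $\|\delta K\,\Phi\|=\kappa$, and hence $\|\delta\Phi\|\le8d^{5/2}\kappa$. The polynomial $\widetilde\Phi=\Phi+\delta\Phi$ satisfies $(xJ-\widetilde K)\widetilde\Phi=0$.

Define $\widetilde P=\widetilde C\widetilde\Phi$. Since $\delta\Phi$ has degree at most $d-1$, the coefficient of $T_d$ in $\widetilde P$ is $\widetilde D$. The bound follows from
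$$\widetilde P-P=(\widetilde C-C_0)\Phi+\widetilde C\,\delta\Phi .$$
The construction is real for real data.

For the determinant, surjectivity of $\widetilde{\mathcal T}$ provides a matrix polynomial $\Psi_0$ with $(xJ-\widetilde K)\Psi_0=I_n$. Thus
$$\widetilde{\mathcal L}\,[\widetilde\Phi,\ \Psi_0]=\begin{bmatrix}\widetilde P&\widetilde C\Psi_0\\0&I_n\end{bmatrix},\qquad\text{so}\qquad\chi\,\det\widetilde{\mathcal L}=\det\widetilde P,\quad\chi:=\det[\widetilde\Phi,\Psi_0].$$
The polynomial $\chi$ does not depend on $\widetilde C$, so we may find it by taking $\widetilde C=[I_k,0]$. Then $\det\widetilde{\mathcal L}$ is monic of degree $n$. Also $\widetilde P$ equals $T_dI_k$ plus terms of lower degree, so $\det\widetilde P$ has degree $n$ and leading coefficient $2^{(d-1)k}$. Hence $\chi$ is the constant $2^{(d-1)k}$. ∎

### 3.2. Stability as an eigensolver

For a run of length $N$, put
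$$\eta=k(N+nk)\,\epsilon_m .\tag{3.3}$$
Throughout this subsection, $\eta$ is smaller than a suitable constant. The matrices $K$, $C$, $\Omega$, $H$ and $X$ are always the exact ones defined by the stored generators.

**Lemma 3.3.** *The computed turnover satisfies*
$$\|G^*R_1R_2-R_1'R_2'Z^*\|_F\lesssim\epsilon_m .$$
*The diagonal entries $c_1'$, $c_2'$ of $R_1'$, $R_2'$ are positive, and $c_1'c_2'=c_1c_2(1+\mathcal O(\epsilon_m))$.*

*Proof.* The computed vector $m=(m_0,m_1,m_2)^T$ equals $Me_0+\mathcal O(\epsilon_m)$, so $\|m\|_2=1+\mathcal O(\epsilon_m)$. Its first entry is $m_0=c_1c_2(1+\mathcal O(\epsilon_m))>0$.

By (R1), $c_1'$ and $c_2'$ are positive, and $R_1'R_2'e_0$ agrees with $m/\|m\|_2$ up to entrywise relative errors $\mathcal O(\epsilon_m)$. The first entry of $R_1'R_2'e_0$ is $c_1'c_2'$, which proves the claim on the product.

The matrix $M_1=(R_1'R_2')^*M$ is unitary with determinant one, and $M_1e_0=e_0+\mathcal O(\epsilon_m)$. Hence $M_1=1\oplus M_2+\mathcal O(\epsilon_m)$, where $M_2$ is its trailing $2\times2$ block. Moreover $M_2^*M_2=I+\mathcal O(\epsilon_m)$ and $\det M_2=1+\mathcal O(\epsilon_m)$.

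It follows that $\operatorname{adj}M_2=M_2^*+\mathcal O(\epsilon_m)$. This says that $M_2$ is within $\mathcal O(\epsilon_m)$ of the rotation defined by its normalized first column. By (R2), $(t_1,t_2)^T$ is that column up to $\mathcal O(\epsilon_m)$. So $Z^*=M_2+\mathcal O(\epsilon_m)$. ∎

The next lemma is the central estimate. It is here that $\hat\gamma_j(p)$ enters the analysis of [5] and is absent from ours.

**Lemma 3.4.** *Let the generators represent $(K,C)$, with $\|K\|_2\le2$. Let $(K',C')$ be represented by the generators computed by one operation of a run, with the convention $G=I$ for a deflation. Then, for every row $l$,*
$$\|K'-G^*K\widehat G\|_F\lesssim k\epsilon_m,\qquad\|e_l^T(C'-C\widehat G)\|_2\lesssim k\epsilon_m\|e_l^TC\|_2,$$
*and $\det D'=(1+\mathcal O(k\epsilon_m))\det D$.*

*Proof.* The last $n$ columns of $K'-G^*K\widehat G$ form a Hermitian matrix. Up to a factor $\sqrt2$, it is therefore enough to bound the first $k+i$ entries of each row $i$. We call these the lower part of the row.

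A deflation of $h_{ij}$ leaves $C$ unchanged. By (2.3), it changes only the lower part of row $i$, by a vector of norm $|h_{ij}|\le c_0k\epsilon_m$. This settles that case.

Now consider Algorithm 1. Applying Lemma 3.3 to the $k$ factors in (2.5) and telescoping gives
$$\Theta'=\widehat G^*\Theta\widehat Z+\Delta,\qquad\|\Delta\|_F\lesssim k\epsilon_m .\tag{3.4}$$

*The matrix $C$.* By (3.4), $\|\Omega'-\widehat G^*\Omega\widehat Z\|_2\lesssim k\epsilon_m$. We have
$$C'-C\widehat G=[L,0]\,(\Omega'-\widehat G^*\Omega\widehat Z)^*,\qquad\|e_l^TL\|_2=\|e_l^TC\|_2,$$
which gives the bound on the rows. Each of the $k$ turnovers changes $\prod c_{l,j}$ by a factor $1+\mathcal O(\epsilon_m)$. The claim on $\det D'$ follows from (2.4).

*Rows $i<j$ of $K$.* Their lower parts are unchanged, both by the algorithm and by the exact transformation.

*Rows $j$ and $j+1$.* The factor $\Omega_{1:j-1}$ is not modified, and it commutes with $\widehat G$. So it suffices to compare $G^*E\widehat G$ with $E'$, where $E$ and $E'$ are the exact arrays (2.6) before and after the step.

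We have $\|E\|_F\le2\sqrt2$. By (R2), lines 1 and 2 compute $G^*E\widehat G$ with an error $\mathcal O(k\epsilon_m)$. The array $E'$ equals this computed array, except that $[\tilde w,\varphi]$ is replaced by
$$\mathrm{fl}\big([\tilde w,\varphi]\,\Omega_j'\big)\,\Omega_j'^*,$$
and $\bar\varphi$ changes accordingly. By (R2), this differs from $[\tilde w,\varphi]$ by $\mathcal O(k\epsilon_m)$, whatever the rotations in $\Omega_j'$ are. Thus $\|E'-G^*E\widehat G\|_F\lesssim k\epsilon_m$.

*Rows $i>j+1$.* By (2.3),
$$[U_{i,:},F_{i,1:i-1}]\,\Omega_{1:j+1}=[w_i,h_{i,1:i-1}]\,(\Omega_{j+2}\cdots\Omega_{i-1})^* .$$
On the right-hand side, the step changes only $h_{i,j}$ and $h_{i,j+1}$, and the unitary factor does not act on these coordinates. In particular $F_{i,j+2:i}$ is unchanged.

Let $B$ and $B'$ consist of rows $j+2,\dots,n$ and of the first $k+j+1$ columns of $K$ and $K'$. The last display and line 5 give
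$$B'\,\Omega'_{1:j+1}=B\,\Omega_{1:j+1}\widehat Z+E_1,\qquad\|E_1\|_F\lesssim\epsilon_m\|h_{j+2:n,\,j:j+1}\|_F\lesssim\epsilon_m,$$
where we used $\|H\|_2\le2$. By (3.4), $\Omega'_{1:j+1}=\widehat G^*\Omega_{1:j+1}\widehat Z+\Omega_{1:j-1}\Delta$. Therefore
$$(B'-B\widehat G)\,\Omega'_{1:j+1}=E_1-B\widehat G\,\Omega_{1:j-1}\Delta .$$
We conclude that $\|B'-B\widehat G\|_F\le\|E_1\|_F+2\|\Delta\|_F\lesssim k\epsilon_m$. ∎

**Lemma 3.5.** *If $P_d$ is lower triangular and nonsingular, the initial generators represent a pair $(K^{(0)},C^{(0)})$ with*
$$\|K^{(0)}-K_0\|_F\lesssim nk^2\epsilon_m,\qquad\|e_l^T(C^{(0)}-C_0)\|_2\lesssim nk\epsilon_m\|e_l^TC_0\|_2,$$
*and $\det D^{(0)}=(1+\mathcal O(nk\epsilon_m))\det P_d$.*

*Proof.* In stage (b), each row of $C_0$ undergoes at most $nk$ rotations. By (R1), the pair stored as $[a/c_{l,j},0]$ differs from $[a,b]R_{l,j}$ by $\mathcal O(\epsilon_m)\|[a,b]\|_2$. Together with (R2), this shows that row $l$ of $[L,0]-C_0\Omega$ has norm $\mathcal O(nk\epsilon_m)\|e_l^TC_0\|_2$. This is the second bound.

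The entry $(l,l')$ is only ever divided by $c_{l,1},\dots,c_{l,n}$. Hence
$$L_{ll}\prod_jc_{l,j}=(P_d)_{ll}\,(1+\mathcal O(n\epsilon_m)).$$
Both $L$ and $P_d$ are triangular, so (2.4) gives the claim on the determinant.

In stage (c), each row of $K_0$ has norm at most one and undergoes at most $k^2$ nontrivial rotations. Its lower part therefore has an error $\mathcal O(k^2\epsilon_m)$, which proves the first bound. The rounding errors in the factors $\sqrt2$ are within these estimates. ∎

**Theorem 3.6.** *Let $P_d$ be lower triangular and nonsingular, and let $\eta$ be smaller than a suitable constant. After any run of length $N$, the generators represent*
$$K=Q^*[U_0+\delta U,\ F_0+\delta F]\,\widehat Q,\qquad C=(C_0+\delta C)\,\widehat Q,$$
*where $Q$ is unitary, $\delta F=\delta F^*$, and*
$$\|[\delta U,\delta F]\|_F\lesssim\eta,\qquad\|e_l^T\delta C\|_2\lesssim\eta\,\|e_l^TC_0\|_2,\qquad\det D=(1+\mathcal O(\eta))\det P_d .$$

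*Proof.* Let $Q$ be the product of the exact rotations $G$ of the run. Start from Lemma 3.5 and apply Lemma 3.4 to each operation. By unitary invariance, the errors in $K$ add up to $\mathcal O((nk^2+tk)\epsilon_m)$ after $t$ operations. Since $\|K_0\|_2\le1$ and $\eta$ is small, the hypothesis $\|K\|_2\le2$ holds throughout, by induction.

The rows of $C$ always have the same norms as those of $L$, so their errors add up in the same way. The factors in $\det D$ multiply to $1+\mathcal O(\eta)$. ∎

For $k=1$, write the colleague matrix as $F_0+uv^*$, with $u=e_1$ and $v^*=-V_0^*/(2P_d)$. Theorem 3.6 then gives
$$HX^{-1}=Q^*\big(F_0+\delta F+(u+\delta u)(v+\delta v)^*\big)Q,$$
with $\|\delta F\|_F\lesssim\eta$, $\|\delta u\|_2\lesssim\eta$ and $\|\delta v\|_2\lesssim\eta(1+\|v\|_2)$. The corresponding bound on $\delta F$ in [5] carries the factor $\hat\gamma_j(p)$.

### 3.3. Stability as a polynomial rootfinder

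We can now prove the main result.

**Theorem 3.7.** *There is a constant $c$, depending only on $c_0$, with the following property. Let $P=\sum_{j=0}^dP_jT_j$ be a $k\times k$ matrix polynomial with $d\ge2$ and no identically zero row, and let $n=dk$. Suppose that a run on $P$ terminates after $N$ operations, and that*
$$\beta:=c\,d^{5/2}k(N+nk)\,\epsilon_m\le1 .$$
*Then the $n$ computed eigenvalues of Definition 2.4 are the zeros of $\det(P+\delta P)$, with multiplicities, for a matrix polynomial $\delta P$ of degree at most $d$ with*
$$\|e_l^T\delta P\|\le\beta\,\|e_l^TP\|\qquad(l=1,\dots,k).$$
*In particular, $\|\delta P\|\le\beta\|P\|$. Moreover, $\delta P$ can be chosen so that both of the following hold.*

1. *If $P$ and the rotations $G$ are real, then $\delta P$ is real.*
2. *If $P_d$ is lower triangular and nonsingular, then $\det(P_d+\delta P_d)=\det P_d$.*

*Proof.* Taking $c$ large makes $d^{5/2}\eta$ as small as we need. Suppose first that $P_d$ is lower triangular and nonsingular. Let $K$, $C$ and $Q$ be as in Theorem 3.6, and let $\Omega$, $W$, $H$ and $X$ belong to the final generators.

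*The output.* Let $\delta H$ and $\delta X$ be the block diagonal matrices of the errors in the returned blocks. For a block of order one, absorb the rounding error of the final division into $\check H_b$. Each block is computed with $\mathcal O(k)$ rotations applied to data of norm $\mathcal O(1)$. Hence
$$\|\delta H\|_2,\ \|\delta X\|_2\lesssim k\epsilon_m,\qquad\|\delta H\|_F,\ \|\delta X\|_F\lesssim\sqrt n\,k\epsilon_m\le\eta .$$
The matrix $X+\delta X$ is upper triangular, with diagonal entries $X_{jj}(1+\mathcal O(k\epsilon_m))$. The computed eigenvalues are exactly the zeros of
$$q(x)=\det\big(x(X+\delta X)-(H+\delta H)\big).$$

*Return to a bordered pencil.* Put $S=I_{k+n}+J^T\delta X\,W^*$, so that $JS=J+\delta X\,W^*$. Then $\|S^{-1}-I\|_F\lesssim\eta$, and
$$\det S=\det(I_n+\delta X\,X^*)=1+\mathcal O(nk\epsilon_m).$$
Since $W^*\Omega=[0,I_n]$, equation (2.4) gives
$$\begin{bmatrix}C\\ xJS-(K+\delta H\,W^*)\end{bmatrix}\Omega=\begin{bmatrix}L&0\\ *&x(X+\delta X)-(H+\delta H)\end{bmatrix}.\tag{3.5}$$
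Define
$$\widetilde K=Q\,(K+\delta H\,W^*)\,S^{-1}\widehat Q^*,\qquad\widetilde C=C\,S^{-1}\widehat Q^* .$$
Their bordered pencil $\widetilde{\mathcal L}$ is the first factor in (3.5), multiplied by $\widehat Q$ on the left and by $S^{-1}\widehat Q^*$ on the right. Therefore
$$\det\widetilde{\mathcal L}(x)=\frac{\det L}{\det S}\;q(x).$$
Compare the coefficients of $x^n$, and use (2.4) and Theorem 3.6. This gives
$$\det\widetilde D=\frac{\det L\,\det(X+\delta X)}{\det S}=(1+\theta)\det P_d,\qquad|\theta|\lesssim\eta .$$
Theorem 3.6 and the bounds above also give
$$\|\widetilde K-K_0\|_F\lesssim\eta,\qquad\|e_l^T(\widetilde C-C_0)\|_2\lesssim\eta\,\|e_l^TP\| .$$

*Return to the polynomial.* Theorem 3.2 now yields $\widetilde P$ with leading coefficient $\widetilde D$, such that $\det\widetilde P$ is a nonzero constant multiple of $q$ and
$$\|e_l^T(\widetilde P-P)\|\lesssim d^{5/2}\eta\,\|e_l^TP\| .$$
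Divide the first row of $\widetilde P$ by $1+\theta$, and call the result $P+\delta P$. This keeps the zeros of the determinant and the form of the bound. It also gives assertion 2.

*General leading coefficient.* By (R2), stage (a) of the initialization produces $P^{(1)}=(P+\delta_0P)Q_0$, where $Q_0$ is a constant unitary matrix and
$$\|e_l^T\delta_0P\|\lesssim k^2\epsilon_m\|e_l^TP\| .$$
This includes the replacement of zero diagonal entries. The leading coefficient of $P^{(1)}$ is lower triangular and nonsingular, so the case already proved gives a perturbation $\delta P^{(1)}$. Multiplication by $Q_0^*$ on the right preserves row norms and the zeros of the determinant. Hence $\delta P=\delta_0P+\delta P^{(1)}Q_0^*$ has the required properties.

If $P$ and the rotations $G$ are real, every object in the proof is real. This is assertion 1. ∎

For $k=1$, assertion 2 says that the leading coefficient is not perturbed. We thus obtain the main theorem of [5] without its amplification factor.

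**Corollary 3.8.** *Let $p$ be a scalar polynomial of degree $n\ge2$, monic in the Chebyshev basis. Suppose that a run terminates after $N$ operations, with any shifts, and that $c\,n^{5/2}(N+n)\epsilon_m\le1$. Then the computed eigenvalues are the roots of a monic polynomial $p+\delta p$ with*
$$\|\delta p\|\le c\,n^{5/2}(N+n)\,\epsilon_m\,\|p\| .$$
*If $p$ and the rotations are real, as in the double shift iteration, then $\delta p$ is real.*

## 4. Rootfinding for analytic functions on $[-1,1]$

Let $f$ be a scalar or $k\times k$ matrix function on $[-1,1]$, and let $P$ be a Chebyshev approximation to it. Write $\|\cdot\|_\infty$ for the supremum of the Frobenius norm on the interval. If $f$ is analytic and $P$ is accurate, then $P_d$ is tiny compared with $P$. This has no effect on the bound in Theorem 3.7.

**Corollary 4.1.** *Under the hypotheses of Theorem 3.7, the computed eigenvalues lying in $[-1,1]$ are exactly the points of that interval where $f+\delta f$ is singular, for a function $\delta f$ with*
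$$\|\delta f\|_\infty\le\|f-P\|_\infty+\sqrt{2(d+1)}\;\beta\,\|P\|_\infty .$$

*Proof.* Take $\delta f=P+\delta P-f$. The Cauchy–Schwarz inequality gives $\|\delta P\|_\infty\le\sqrt{d+1}\,\|\delta P\|$. Since $\mu$ has total mass two, $\|P\|\le\sqrt2\,\|P\|_\infty$. ∎

## 5. Conclusions

The amplification factor in (1.1) is due to the way the colleague matrix is stored, and not to the implicit QR iteration. With the generators of Definition 2.1, every rotation and every deflation perturbs the Hermitian part and the coefficients separately, by amounts of order $k\epsilon_m$ relative to their sizes. Terminating runs are therefore backward stable on the coefficients, for scalar and for matrix polynomials, under any shift strategy.

Some questions remain open. The bound on the total cost rests on the usual assumption on the number of sweeps. For $k>1$ the leading coefficient itself may be perturbed, and we do not know whether this can be avoided at the same cost. The practical speed of the method, compared with [5, 17], has not been measured.

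## References

1. J. L. Aurentz, T. Mach, L. Robol, R. Vandebril and D. S. Watkins, *Fast and backward stable computation of roots of polynomials, part II: backward error analysis; companion matrix and companion pencil*, SIAM J. Matrix Anal. Appl., 39 (2018); arXiv:1611.02435.
2. J. L. Aurentz, T. Mach, L. Robol, R. Vandebril and D. S. Watkins, *Fast and backward stable computation of eigenvalues and eigenvectors of matrix polynomials*, Math. Comp., 88 (2019); arXiv:1611.10142.
3. R. Bevilacqua, G. M. Del Corso and L. Gemignani, *Fast QR iterations for unitary plus low rank matrices*, Numer. Math., 144 (2020); arXiv:1810.02708.
4. K. Braman, R. Byers and R. Mathias, *The multishift QR algorithm. Part II: aggressive early deflation*, SIAM J. Matrix Anal. Appl., 23 (2002).
5. A. Casulli and L. Robol, *Rank-structured QR for Chebyshev rootfinding*, SIAM J. Matrix Anal. Appl., 42 (2021), pp. 1148–1171; arXiv:2010.11416.
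6. S. Delvaux and M. Van Barel, *A Givens-weight representation for rank structured matrices*, SIAM J. Matrix Anal. Appl., 29 (2007).
7. F. M. Dopico, P. W. Lawrence, J. Pérez and P. Van Dooren, *Block Kronecker linearizations of matrix polynomials and their backward errors*, Numer. Math., 140 (2018); arXiv:1707.04843.
8. Y. Eidelman, L. Gemignani and I. Gohberg, *Efficient eigenvalue computation for quasiseparable Hermitian matrices under low rank perturbations*, Numer. Algorithms, 47 (2008), pp. 253–273.
9. A. Emami-Naeini and P. Van Dooren, *Computation of zeros of linear multivariable systems*, Automatica, 18 (1982).
10. L. Gemignani and L. Robol, *Fast Hessenberg reduction of some rank structured matrices*, SIAM J. Matrix Anal. Appl., 38 (2017); arXiv:1612.04196.
11. N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, 2002.
12. B. Kågström and D. Kressner, *Multishift variants of the QZ algorithm with aggressive early deflation*, SIAM J. Matrix Anal. Appl., 29 (2006).
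13. P. W. Lawrence, M. Van Barel and P. Van Dooren, *Backward error analysis of polynomial eigenvalue problems solved by linearization*, SIAM J. Matrix Anal. Appl., 37 (2016).
14. Y. Nakatsukasa and V. Noferini, *On the stability of computing polynomial roots via confederate linearizations*, Math. Comp., 85 (2016), pp. 2391–2425.
15. V. Noferini, L. Robol and R. Vandebril, *Structured backward errors in linearizations*, Electron. Trans. Numer. Anal., 54 (2021), pp. 420–442.
16. H. R. Schwarz, *Tridiagonalization of a symmetric band matrix*, Numer. Math., 12 (1968).
17. K. Serkh and V. Rokhlin, *A provably componentwise backward stable $O(n^2)$ QR algorithm for the diagonalization of colleague matrices*, arXiv:2102.12186 (2021).
18. D. S. Watkins, *The Matrix Eigenvalue Problem: GR and Krylov Subspace Methods*, SIAM, 2007.
19. H. Zhang and V. Rokhlin, *Finding roots of complex analytic functions via generalized colleague matrices*, arXiv:2307.14494 (2023).
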